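# SHORT CONVERGENCE PROOFS FOR ACCELERATED LINE-SEARCH AND TRUST-REGION METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Absil and Gallivan proved two global convergence theorems for accelerated descent methods applied to a $C^1$ cost function on a finite-dimensional Riemannian manifold. For Armijo line search along gradient-related directions, all limit points are stationary. For trust-region methods with Cauchy decrease and bounded model Hessians, a subsequence of the gradients tends to zero, provided that the cost is bounded below and satisfies a radial Lipschitz condition. We give short, self-contained proofs of both theorems at full strength. The first proof follows a single trial step size and needs no mean value theorem, uniform estimate, or case distinction. The second rests on a one-step inequality for the radius. An example shows that, under the hypotheses of the second theorem, the whole sequence of gradients need not tend to zero.

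**Key words.** line search, Armijo rule, trust region, acceleration, retraction, Riemannian optimization, global convergence

**AMS subject classifications.** 65K05, 90C30

## 1. Introduction

Let $f$ be a cost function on a manifold $M$, and suppose that a line-search or trust-region method proposes a successor to the iterate $x_k$. An *accelerated* version of the method may discard the proposal and move anywhere in $M$, as long as it secures a fixed fraction of the proposed decrease in $f$. Absil and Gallivan [2] showed that global convergence survives this freedom. Their result has a line-search part [2, Theorem 4.3], which supports most of their applications to subspace methods and eigensolvers, and a trust-region part [2, Theorem 5.2]. The purpose of this paper is to prove both parts more simply, with no added hypothesis.

We know of three earlier ways of proving that an Armijo method has only stationary limit points.

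The proof in [2], also found in [3, Theorem 4.3.1], follows Bertsekas [5, Proposition 1.2.1] and remains in current use [11]. It shows that the step sizes tend to zero, returns to the last rejected step, normalizes the direction, applies the mean value theorem, and passes to the limit in the derivative at the intermediate point.

A second way uses a first-order expansion, uniform near a nonstationary point, to show that *all* small steps are accepted there. The resulting locally uniform decrease excludes that point as a limit point, a principle that goes back to the algorithm models of Zangwill [13] and Polak [8].

The third way is the most elementary and the closest to ours. It is used by Fliege and Svaiter [7] for multicriteria steepest descent, and by Bento, Ferreira, and Oliveira [4, Theorem 10] on manifolds with the exponential mapping. One shows that step size times slope tends to zero, extracts a limit of the step sizes, and distinguishes whether that limit is positive or zero. In the latter case, one fixes an arbitrary trial step, lets $k\to\infty$ in the failed Armijo test, and then lets the trial step tend to zero.

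We borrow from [7, 4] the idea of holding a trial step fixed, but we choose that step first, at the limit point, so that it passes the test strictly. It then passes at nearby iterates by continuity, and backtracking cannot go beyond it. This removes the analysis of the sequence of step sizes, the two cases, and the iterated limit. Since only *one* step has to be accepted, the mean value theorem and the uniform expansion are not needed either.

For trust regions, the proof in [2] adapts that of [1]. It computes a threshold below which the radius is not reduced, derives a lower bound on the radii, extracts infinitely many successful iterations, and adds up their decreases. The recent treatment in [10, Theorems 2.2 and 3.2] has the same plan. We follow instead the plan of Powell [9], who shows that the radii are summable if the gradients stay away from zero. We replace the summation by one inequality between consecutive radii, akin to the Lyapunov inequalities of [6]. No threshold, subsequence, or series remains. In both proofs, our contribution is a shorter argument built from classical ingredients.

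Section 2 fixes the notation. Sections 3 and 4 contain the two proofs, which invoke only elementary calculus. Section 5, on which the proofs do not depend, explains why the trust-region theorem concerns only a subsequence. It answers negatively a question raised in [2, section 5] and shows that [2, Theorem 5.3] needs a further hypothesis. Section 6 concludes.

## 2. Preliminaries on Euclidean and Riemannian optimization

Throughout, $M$ is a finite-dimensional Riemannian manifold and $f:M\to\mathbb R$ is of class $C^1$. Elements of the tangent bundle $TM$ are written $(x,\eta)$ with $\eta\in T_xM$.

DEFINITION 2.1 (retraction). *A retraction is a $C^1$ mapping $(x,\eta)\mapsto R_x(\eta)$ from $TM$ to $M$ such that $R_x(0)=x$ and $\mathrm DR_x(0)$ is the identity for every $x$.*

As in [2], $R$ may be defined on only part of $TM$, provided that each $R_x$ is defined near $0$ and that the algorithms evaluate $R$ within its domain. The basic example is $M=\mathbb R^n$ with $R_x(\eta)=x+\eta$.

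The rate of descent
$$d(x,\eta):=-\langle \operatorname{grad} f(x),\eta\rangle_x$$
is continuous on $TM$, and the chain rule gives, for each fixed $(x,\eta)$,
$$\lim_{t\downarrow0}\frac{f(x)-f(R_x(t\eta))}{t}=d(x,\eta). \tag{1}$$

## 3. Accelerated line-search methods

We recall the setting of [2, section 4]. Fix $\bar\alpha>0$, $c>0$, and $\beta,\sigma\in(0,1)$.

DEFINITION 3.1 (gradient-related). *The directions $\eta_k\in T_{x_k}M$ are gradient-related if, along every subsequence on which $x_k$ converges to a nonstationary point, $\|\eta_k\|$ is bounded and $\liminf d(x_k,\eta_k)>0$.*

DEFINITION 3.2 (Armijo step size). *The trial steps are the numbers $\bar\alpha,\bar\alpha\beta,\bar\alpha\beta^2,\dots$. If $d(x,\eta)>0$, the Armijo step size at $(x,\eta)$ is the largest trial step $t$ such that*
$$f(x)-f(R_x(t\eta))\ \ge\ \sigma t\,d(x,\eta). \tag{2}$$

This step size exists: by (1) and $\sigma<1$, inequality (2) holds strictly for all small $t>0$.

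**ALGORITHM 1. Accelerated line search.** Given $x_0\in M$, for $k=0,1,2,\dots$:

1. Choose $\eta_k\in T_{x_k}M$ with $d(x_k,\eta_k)>0$ such that $R_{x_k}(t\eta_k)$ is defined for $0\le t\le\bar\alpha$.
2. With $\alpha_k$ the Armijo step size at $(x_k,\eta_k)$, choose any $x_{k+1}\in M$ satisfying
$$f(x_k)-f(x_{k+1})\ \ge\ c\,\big(f(x_k)-f(R_{x_k}(\alpha_k\eta_k))\big). \tag{3}$$

THEOREM 3.3 ([2, Theorem 4.3]). *If Algorithm 1 generates an infinite sequence $\{x_k\}$ with gradient-related directions, then every limit point of $\{x_k\}$ is stationary.*

*Proof.* Suppose that a subsequence converges to a nonstationary point $x^*$. Since $f(x_k)$ decreases, $f(x_k)\ge f(x^*)$ for all $k$. By Definition 3.1 and the Bolzano–Weierstrass theorem in a chart, there is an index set $\mathcal K$ along which $(x_k,\eta_k)\to(x^*,\eta^*)$ with $d(x^*,\eta^*)>0$.

By (1), we can fix a trial step $t$ for which (2) holds strictly at $(x^*,\eta^*)$. By continuity, the same $t$ satisfies (2) at $(x_k,\eta_k)$ for all large $k\in\mathcal K$. For these $k$ we thus have $\alpha_k\ge t$, and (3) and (2) give
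$$f(x_k)-f(x^*)\ \ge\ f(x_k)-f(x_{k+1})\ \ge\ c\sigma\alpha_k\,d(x_k,\eta_k)\ \ge\ c\sigma t\,d(x_k,\eta_k).$$
Letting $k\to\infty$ in $\mathcal K$ yields $0\ge c\sigma t\,d(x^*,\eta^*)>0$, a contradiction. ∎

Of the retraction, the proof uses only (1) and continuity on its domain. The theorem therefore holds for every continuous $R$ such that each curve $t\mapsto R_x(t\eta)$ starts at $x$ with velocity $\eta$, even if the curve is differentiable at no other point. The mean value argument of [2] does not apply to such mappings.

COROLLARY 3.4 ([2, Corollary 4.4]). *If, in addition, the iterates lie in a compact set, then $\|\operatorname{grad} f(x_k)\|\to0$.*

*Proof.* A subsequence with gradient norms bounded away from zero would have a nonstationary limit point. ∎

## 4. Accelerated trust-region methods

We now take the setting of [2, section 5]. Write $f_k=f(x_k)$ and $g_k=\operatorname{grad} f(x_k)$. A symmetric operator $\mathcal H_k$ on $T_{x_k}M$ defines the model
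$$m_k(\eta)=f_k+\langle g_k,\eta\rangle+\tfrac12\langle\mathcal H_k\eta,\eta\rangle .$$
For a step $\eta_k$, the predicted decrease and the ratio of actual to predicted decrease are
$$p_k=f_k-m_k(\eta_k),\qquad \rho_k=\frac{f_k-f(R_{x_k}(\eta_k))}{p_k}.$$
Fix $0<\Delta_0<\bar\Delta$, $\rho'\in[0,\frac14)$, and $c>0$.

**ALGORITHM 2. Accelerated trust region.** Given $x_0\in M$, for $k=0,1,2,\dots$:

1. Choose $\mathcal H_k$ and $\eta_k\in T_{x_k}M$ with $\|\eta_k\|\le\Delta_k$, and compute $\rho_k$.
2. Set
$$\Delta_{k+1}=\begin{cases}\Delta_k/4&\text{if }\rho_k<\frac14,\\ \min(2\Delta_k,\bar\Delta)&\text{if }\rho_k>\frac34\text{ and }\|\eta_k\|=\Delta_k,\\ \Delta_k&\text{otherwise.}\end{cases}$$
3. Choose any $x_{k+1}\in M$ satisfying
$$f_k-f_{k+1}\ \ge\ \begin{cases}c\,\big(f_k-f(R_{x_k}(\eta_k))\big)&\text{if }\rho_k>\rho'\ \text{(step accepted)},\\ 0&\text{otherwise (step rejected).}\end{cases} \tag{4}$$

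The steps are required to satisfy the Cauchy decrease condition
$$p_k\ \ge\ c_1\|g_k\|\min\Big(\Delta_k,\frac{\|g_k\|}{\|\mathcal H_k\|}\Big) \tag{5}$$
for some $c_1>0$, the quotient being $+\infty$ when $\mathcal H_k=0$. By (4) and (5), $f_k$ is nonincreasing, so the iterates stay in $\mathcal L=\{x:f(x)\le f_0\}$.

DEFINITION 4.1 (radial Lipschitz condition). *The function $f\circ R$ is radially L-$C^1$ on $\mathcal L$ if there are $L,\delta>0$ such that, for every $x\in\mathcal L$ and every unit vector $\xi\in T_xM$, the function $\varphi(t)=f(R_x(t\xi))$ satisfies $|\varphi'(t)-\varphi'(0)|\le Lt$ for $0\le t<\delta$.*

THEOREM 4.2 ([2, Theorem 5.2]). *Let Algorithm 2 generate an infinite sequence satisfying (5), with $\|\mathcal H_k\|\le B$ for some $B>0$. If $f$ is bounded below on $\mathcal L$ and $f\circ R$ is radially L-$C^1$ on $\mathcal L$, then $\liminf_{k\to\infty}\|g_k\|=0$.*

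*Proof.* Suppose that $\|g_k\|\ge\epsilon>0$ for all large $k$, and consider only such $k$. Since $\Delta_k\le\bar\Delta$, condition (5) gives
$$p_k\ge\kappa\Delta_k,\qquad \kappa:=c_1\epsilon\min\big(1,\epsilon/(B\bar\Delta)\big). \tag{6}$$
It follows that
$$\Delta_{k+1}\ \le\ \tfrac14\Delta_k+\frac{8}{c\kappa}\,(f_k-f_{k+1}). \tag{7}$$
Indeed, either $\Delta_{k+1}=\Delta_k/4$, or $\rho_k\ge\frac14$ and then $f_k-f_{k+1}\ge c\kappa\Delta_k/4\ge c\kappa\Delta_{k+1}/8$.

The last term of (7) tends to zero because $f_k$ converges. Hence $\limsup\Delta_k\le\frac14\limsup\Delta_k<\infty$, that is, $\Delta_k\to0$. Once $\Delta_k<\delta$, Definition 4.1 and the mean value theorem give
$$|\rho_k-1|=\frac{|m_k(\eta_k)-f(R_{x_k}(\eta_k))|}{p_k}\ \le\ \frac{(L+B/2)\,\Delta_k^2}{\kappa\Delta_k}\ \longrightarrow\ 0 .$$
So the positive sequence $\Delta_k$ is eventually nondecreasing, which contradicts $\Delta_k\to0$. ∎

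## 5. Convergence of the whole sequence of gradients

Without acceleration, one obtains $\|g_k\|\to0$ when $\rho'>0$, the gradient is Lipschitz, and the retraction satisfies a mild condition that holds for $R_x(\eta)=x+\eta$ [3, Theorem 7.4.4]. Whether this carries over to Algorithm 2 is left open in [2]. Theorem 5.3 of [2], whose proof is left to the reader, asserts that it does if
$$\|\eta_k\|\ge\mu\operatorname{dist}(x_k,x_{k+1})\quad\text{for some }\mu>0\text{ and all }k. \tag{8}$$
The following example shows that it does not, with or without (8). For the unaccelerated method with $\rho'=0$, an example of nonconvergence is due to Yuan [12].

PROPOSITION 5.1. *Let $M=\mathbb R^2$, $R_x(\eta)=x+\eta$, and $f(u,v)=\sin^2u\,\cos u$, a bounded function with Lipschitz gradient. For every $\rho'\in[0,\frac14)$ and $c\in(0,1]$, some run of Algorithm 2 satisfies (8) and the hypotheses of Theorem 4.2, and has $\|g_{3j}\|\ge\sqrt3/8$ for all $j$.*

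*Proof.* Let $h(u)=\sin^2u\cos u=\frac14(\cos u-\cos3u)$. Then $|h'|\le1$, $|h''|<3$, and $h'(u)=\sin u\,(3\cos^2u-1)$. With $u_0=\arccos(1/\sqrt3)<\pi/3$, the function $h$ increases strictly from $0$ on $[0,u_0]$ and decreases strictly to $0$ on $[u_0,\pi/2]$. On $[\pi/3,\pi/2)$ we have $h'\le-\sqrt3/8$.

Take $\bar\Delta=7$, $\Delta_0=2\pi$, and $x_0=(\pi/3,0)$. It suffices to show that a state $x_k=(b,v)$, $\Delta_k=2\pi$, with $b\in[\pi/3,\pi/2)$, leads in three iterations to a state of the same form.

At iteration $k$, take $\mathcal H_k=0$ and $\eta_k=(2\pi,0)$. Then $p_k=\|g_k\|\Delta_k$, and $\rho_k=0$ by periodicity. The step is rejected and $\Delta_{k+1}=\pi/2$. As (4) permits, set $x_{k+1}=(a,v)$, where $a\in(0,u_0)$ and $h(a)=h(b)$.

At each of the next two iterations, let $a\in(0,u_0)$ denote the current first coordinate. Take $\mathcal H=\operatorname{diag}(3,0)$ and $\eta=(-h'(a)/3,w)$, with $w$ chosen to make $\|\eta\|$ equal to the radius. The predicted decrease is $h'(a)^2/6$. Since $0<h'(a)<3a$, the number $a^+=a-h'(a)/3$ lies in $(0,a)$, and Taylor's theorem gives
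$$h(a)-h(a^+)\ \ge\ \tfrac13h'(a)^2-\tfrac32\big(h'(a)/3\big)^2=\tfrac16h'(a)^2 .$$
Thus $\rho\ge1$ and the radius doubles both times, so $\Delta_{k+3}=2\pi$. Set $x_{k+2}=x_{k+1}+\eta_{k+1}$. Since $0<f(x_{k+2}+\eta_{k+2})<h(b)$, there is $b^+\in(b,\pi/2)$ with $h(b^+)=f(x_{k+2}+\eta_{k+2})$. Obtain $x_{k+3}$ from $x_{k+2}$ by changing its first coordinate to $b^+$.

All three iterations satisfy (4), and they satisfy (5) with $c_1=\frac12$. The second moves the iterate by exactly $\|\eta\|$, and the other two move it by less than $\pi/2\le\|\eta\|$. Hence (8) holds with $\mu=1$. ∎

The example moves the iterate after a rejected step. If this is forbidden, the classical argument (see [3, Theorem 7.4.4]) applies.

PROPOSITION 5.2. *In addition to the hypotheses of Theorem 4.2, assume that $\rho'>0$, that $\|\operatorname{grad} f\|$ is Lipschitz, that (8) holds, and that $x_{k+1}=x_k$ after every rejected step. Then $\|g_k\|\to0$.*

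*Proof.* Fix $\epsilon>0$. Whenever $\|g_k\|\ge\epsilon$, we have $f_k-f_{k+1}\ge c\rho'\kappa\mu\operatorname{dist}(x_k,x_{k+1})$. This follows from (4), (6), and (8) for an accepted step and is trivial for a rejected one. For such $k$, therefore, $\|g_k\|-\|g_{k+1}\|\le C(f_k-f_{k+1})$ with $C$ independent of $k$. Sum from any index $k$ until the gradient norm first falls below $\epsilon$, which happens by Theorem 4.2. This gives $\|g_k\|\le\epsilon+C(f_k-\lim_jf_j)$, so $\limsup\|g_k\|\le\epsilon$. ∎

## 6. Concluding remarks

The proofs of Theorems 3.3 and 4.2 compare consecutive iterates only through their costs, so acceleration adds nothing to them beyond the constant $c$. For line search, the observation that makes backtracking terminate also proves convergence once it is applied at a limit point. The classical passage from a subsequence to the whole sequence of trust-region gradients is different: it requires the decrease in cost to control the distance traveled, and section 5 shows that acceleration can destroy this control.
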